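# Gaussian Marginals Force a Gaussian Process in Rectifier Networks with Independent Gaussian Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of architecture on a finite random network is usually measured on a single input, although learning depends on the joint behavior on many inputs. We show that the first controls the second. We consider feedforward networks of arbitrary wiring, width and depth, with independent (unshared) Gaussian weights, rectifiers applied directly after the weights, identity connections along linear neurons, and a linear readout. A sequence of such networks is asymptotically a Gaussian process on a finite set of inputs if and only if each normalized output is separately asymptotically Gaussian. If the outputs have excess kurtosis at most $\kappa\le1$, every entry of the last layer kernel has variance at most $C\sqrt\kappa$. The constant is universal and the exponent is optimal. At bounded effective depth, Gaussian marginals also make the neural tangent kernel asymptotically deterministic, and any fixed number of gradient steps with vanishing injected noise follows the kernel dynamics. The conclusion on the tangent kernel can fail at unbounded effective depth.

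## 1 Introduction

Much of the theory of deep networks describes a regime in which the network is a Gaussian process at initialization and trains as a kernel method. A basic question is which architectures are in this regime.

For rectifier networks there is an inexpensive diagnostic. One fixes an input and computes how much the norms of the activations and gradients fluctuate. The paper *The Effect of Residual Architecture on the Per-Layer Gradient of Deep Networks*, cited below as PLG, did this for vanilla networks, ResNets and DenseNets, and found large differences between them. Such computations concern only the diagonals of the kernels

$$Q(x,x')=\langle Y(x),Y(x')\rangle,\qquad K(x,x')=\langle\nabla_wf(x),\nabla_wf(x')\rangle, \tag{1}$$

where $f$ is the output and $Y$ is the vector of features seen by the readout. Predictions depend on the off-diagonal entries. These evolve nonlinearly, and their analysis has required large widths together with a bound on the depth or a specific wiring.

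We show that, for $Q$, the diagonal decides the matter. The reason is a stability property. If the law of the weights is tilted, a sample from the tilted law can be produced by redrawing some of the neurons. Rectifiers do not amplify the resulting error in mean square. Moreover, the total error created is bounded through the same martingale that measures the fluctuation of $\|Y(x)\|^2$. So if this norm is concentrated, the whole vector $Y(x)$ barely moves, and neither do inner products between different inputs.

All results are for the class of Sec. 3: independent Gaussian weights without sharing, rectifiers applied directly after the weights, and a linear readout. Within it, we prove four things. (i) Asymptotically Gaussian marginals are necessary and sufficient for a Gaussian process limit, with no condition on wiring, depth, width or moments. (ii) The kurtosis of single outputs bounds the variance of every entry of $Q$, with an optimal exponent. (iii) At bounded effective depth, Gaussian marginals imply concentration of $K$, and kernel dynamics for finitely many gradient steps with vanishing injected noise. (iv) At unbounded effective depth, a network can be asymptotically a Gaussian process, with concentrated gradient norms, while $K$ remains random.

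## 2 Related Work

Single input statistics of finite ReLU networks were studied by Hanin & Rolnick (2018) and Hanin & Nica (2020a,b). PLG and Littwin et al. (2020) treat residual and dense architectures through a duality between forward and backward moments. The latter point out that their analysis covers only the diagonal of $K$, and observe experimentally that off-diagonal fluctuations track diagonal ones. Our results describe how far single input statistics can be trusted in general.

Gaussian process limits go back to Neal (1996) and, for deep networks, to Lee et al. (2018) and Matthews et al. (2018). Daniely et al. (2016) allow arbitrary graphs, with each node replicated a number of times that grows with the depth. Yang (2019) and Agazzi et al. (2026) cover a fixed program whose widths diverge. Celli (2026) allows general activations and weights in fully connected networks of depth $O((\log n)^{1/3})$. Depth-uniform limits are known for particular scaled ResNets (Hayou & Yang, 2023; Chaintron et al., 2026). Zhu et al. (2022) prove linearization for smooth networks on acyclic graphs of fixed depth and diverging minimum in-degree.

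These works give sufficient conditions, and several cover models outside our class. They also identify the limiting kernel by a recursion. We give a necessary and sufficient condition, and compare each kernel with its own expectation.

Our main statements resemble the theorems of Nualart & Peccati (2005) and Peccati & Tudor (2005). For variables that each lie in a fixed Wiener chaos, these show that fourth moments decide Gaussianity and that marginal convergence implies joint convergence. They do not apply here, since a rectifier network has components in infinitely many chaoses.

Several tools are borrowed. The sequential coupling is due to Marton (1996). Relating a positive martingale to its bracket is standard for directed polymers (Comets et al., 2003). The replacement of gates by independent coins is from Hanin & Nica (2020a). Comparing a polynomial with its derivative along a random circle follows Kane (2014). Relative entropy is used to carry properties of the initialization along noisy training by Tsipory et al. (2026).

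## 3 Preliminaries and Notations

An architecture consists of input nodes, hidden neurons $1,\dots,N$ and an output neuron $o$, in this order. An input node $u$ has value $y_u=x_u$. Each neuron $v$ has fixed scales $c_{vu}\ge0$ for the earlier nodes $u$, and an independent standard Gaussian weight vector $w_v$. It computes

$$a_v=(c_{vu}y_u)_u,\qquad q_v=\|a_v\|^2,\qquad h_v=\langle w_v,a_v\rangle .$$

Hidden neurons are of two kinds.

* A *rectifier* outputs $y_v=\phi_v(h_v)$, where $\phi_v(h)=h\,e_v^{\operatorname{sgn}h}$ and $\operatorname{sgn}0=+$. Here $e_v^\pm$ are fixed scalars or vectors with $\|e_v^+\|^2+\|e_v^-\|^2=2$.
* A *linear neuron* outputs $y_v=s_v+h_v$. Either $s_v=0$, or $s_v=y_{v^-}$ is an identity connection from an input node or an earlier linear neuron $v^-$.

The features are $Y=a_o$ and the output is $f=\langle w_o,Y\rangle$.

**Architectures covered.** ReLU is the case $e^+=\sqrt2$, $e^-=0$. Leaky ReLU, the absolute value and the concatenated ReLU (CR) are also rectifiers. Biases correspond to a constant input coordinate. As in PLG, a nonlinearity is never applied directly to a residual stream. Weight sharing and normalization layers are excluded.

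We discard inputs on which $f$ vanishes identically, and use homogeneity to normalize the others so that $\mathbb E f(x)^2=1$. Put $Z(x)=Q(x,x)$ and $\Sigma=\mathbb EQ$. Given the hidden weights, $f$ is a centered Gaussian process with covariance $Q$. Our two single input statistics are

$$\eta(x)=\mathbb E|Z(x)-1|,\qquad \kappa(x)=\mathbb Ef(x)^4-3=3\operatorname{var}Z(x).$$

The letters $C,c$ denote positive universal constants, $g$ is a standard normal variable, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

## 4 From One Input to Many

We start with the stability property. A star marks a quantity computed with a second set of hidden weights.

**Lemma 1.** *Let $\rho$ be a probability density with respect to the Gaussian law of the hidden weights, with $\rho\ge\frac12$ and $\operatorname{var}\rho\le1$. There is a coupling of Gaussian weights with weights of density $\rho$ such that, for every normalized input,*

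$$\mathbb E\|Y^*(x)-Y(x)\|^2\le C\sqrt{\kappa(x)} .$$

*If also $\rho\le\frac32$, the left side is at most $C\eta(x)^{1/3}$.*

The estimate involves one input, but the same coupling serves all inputs. This leads to the main result.

**Theorem 1.** *For every architecture of Sec. 3 and all normalized inputs,*

$$\mathbb E|Q(x,x')-\Sigma(x,x')|\le C\big(\eta(x)+\eta(x')\big)^{1/6}. \tag{2}$$

*Fix $m$, and take any sequence of such architectures, each with normalized inputs $x_1,\dots,x_m$. Write $F=(f(x_i))_{i\le m}$. The following are equivalent:*

*(a) Each $f(x_i)$ converges in law to $\mathcal N(0,1)$.*

*(b) $\mathbb E|Q(x_i,x_j)-\Sigma(x_i,x_j)|\to0$ for all $i,j$.*

*(c) $F$ is asymptotically Gaussian: $\mathbb Ee^{i\langle\theta,F\rangle}-e^{-\theta^\top\Sigma\theta/2}\to0$ for every $\theta\in\mathbb R^m$.*

Suppose the input enters only through weights, and each neuron uses one scale for all input coordinates. Then the law of $f(x)$ is the same for all normalized $x$, and (a) needs to be checked on a single input.

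The theorem also covers Bayesian learning, as in Hron et al. (2020). Assume (a), let $\Sigma$ converge, and take a fixed likelihood that is a positive, bounded and continuous function of $F$. Reweighting by it preserves weak convergence. Hence the posterior of $F$ converges to the Gaussian process posterior, and $Q$ stays at its prior value.

**Theorem 2.** *For every architecture of Sec. 3 and normalized inputs $x_1,\dots,x_m$ with $\kappa(x_i)\le\kappa$,*

$$\operatorname{var}Q(x_i,x_j)\le C(\sqrt\kappa+\kappa),\qquad \big|\mathbb Ee^{i\langle\theta,F\rangle}-e^{-\theta^\top\Sigma\theta/2}\big|\le C\|\theta\|_1^4(\sqrt\kappa+\kappa).$$

*The order $\sqrt\kappa$ of the variance is attained by ReLU architectures with $\kappa\to0$.*

Two examples show why the class is restricted. With a single hidden sign neuron, each output is exactly Gaussian, but $f(x)=\pm f(x')$ with a random sign.

Convolutions also break the implication from (a) to (b). Take two channels on a cycle of four positions. Let $x$ carry the pattern $\cos(\pi j/2)$ in the first channel, and $x'$ carry it in the second. Pass the first channel through $L$ blocks $y_j\leftarrow y_j+L^{-1/2}w_ly_{j+1}$. Its complex amplitude is multiplied by $\prod_l(1+iw_l/\sqrt L)$, which tends in law to $e^{1/2+ig}$. Add a wide $1\times1$ ReLU layer reading both channels, and a dense readout. Before normalization, $Z(x)\to2e$ and $Z(x')\to2$, whereas $Q(x,x')\to2\sqrt e\,|\cos g|/\pi$.

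We now apply the theorems. The first three kurtosis computations are variants of those in PLG, and all four are verified in Sec. 7.4.

### 4.1 Vanilla networks

For hidden widths $n_1,\dots,n_L$ and any rectifiers,

$$\log(1+\kappa/3)\le\sum_l5/n_l. \tag{3}$$

Thus $\sum_l1/n_l\to0$ gives a Gaussian process. This holds uniformly in the slopes, including slopes chosen to keep the kernel nondegenerate at large depth.

### 4.2 Residual networks

Let $y^0\in\mathbb R^n$ be the input or a random linear embedding of it, and let

$$y^l=y^{l-1}+\sqrt{\beta_l/k_l}\;W^{l2}\phi\big(W^{l1}y^{l-1}/\sqrt n\big),\qquad Y=y^L/\sqrt n,$$

where branch $l$ has $k_l$ rectifiers. With $\bar\beta_l=\beta_l/(1+\beta_l)$,

$$\log(1+\kappa/3)\le\frac2n+\sum_l\Big(\frac{6\bar\beta_l}n+\frac{15\bar\beta_l^2}{k_l}\Big). \tag{4}$$

A Gaussian process limit follows whenever the right side vanishes. The total branch variance may diverge. For $\beta_l=1/L$ and $n,L\to\infty$, one rectifier per branch suffices.

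### 4.3 Densely connected networks

Let layer $0$ be the input or a random linear embedding, of size $n_0$, and put $N_l=n_0+\dots+n_l$. Each of the $n_l$ rectifiers of layer $l$ reads all earlier layers with $c^2=1/N_{l-1}$, which is the He initialization. The output reads all layers in the same way. Then

$$\log(1+\kappa/3)\le7/n_0. \tag{5}$$

So a DenseNet becomes a Gaussian process as $n_0\to\infty$, uniformly in its depth and in all later widths, which may equal one.

### 4.4 Sparsely connected networks

Index the $n=7^r$ ReLUs of each of $L$ layers by words over seven letters. The first layer reads the input, and the output reads the last layer uniformly. In between, neuron $j_1\dots j_r$ reads only the seven neurons $j_2\dots j_rj$ of the previous layer, with $c^2=1/7$. Then

$$\log(1+\kappa/3)\le42L/n. \tag{6}$$

Fan-in seven therefore gives a Gaussian process whenever $L/n\to0$.

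Thm. 1 also applies when the kurtosis diverges. Let the output read $M=\lceil5.5^L\rceil$ independent ReLU chains of width one and depth $L$, with equal scales. Then $\kappa=3(6^L-1)/M\to\infty$. However, the von Bahr–Esseen inequality gives $\mathbb E|Z-1|^{3/2}\le CM^{-1/2}(4/\sqrt\pi)^L\to0$.

## 5 The Delicate Case of the Gradients

Gradients are discontinuous in the weights, and errors from switched gates accumulate along a path. We therefore need a notion of depth.

**Definition 1.** *Effective depth: let $f_\alpha$ be the output when every $c_{vu}^2$ is multiplied by $\alpha$. The effective depth is the least $D\ge1$ such that $\mathbb Ef_\alpha(x)^2\le e$ at $\alpha=e^{1/D}$, for all the normalized inputs considered.*

This is again a forward, single input quantity. Vanilla networks have $D=L+1$. The ResNets above have $D\le C(1+\sum_l\bar\beta_l)$, and the DenseNets have $D\le C(1+\log(N_L/n_0))$. Gradients are taken with respect to the standard Gaussian weights, including $w_o$. One always has $1\le\mathbb EK(x,x)\le D$.

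**Theorem 3.** *Take an architecture of Sec. 3 with effective depth at most $D$, and normalized inputs $x,x'$ on each of which $\min(\eta^{1/6},\kappa^{1/4})\le\delta$. Then*

$$\mathbb E|K(x,x')-\mathbb EK(x,x')|\le CD^{5/3}\delta^{1/3}.$$

In particular, $K/D$ concentrates if $D^8\kappa\to0$, or if $D$ is bounded and the marginals are asymptotically Gaussian.

The second case extends to training. Let $\ell:\mathbb R^m\to\mathbb R$ be a loss with Lipschitz gradient. It may ignore some coordinates, which then act as test inputs. From the Gaussian initialization, run

$$w^{k+1}=w^k\cos t+\xi^k\sin t-\tau\nabla_w\,\ell(F(w^k)), \tag{7}$$

where the $\xi^k$ are independent standard Gaussian vectors. Write $F^k=F(w^k)$, and let $\Theta$ be the matrix $\mathbb EK(x_i,x_j)$ at initialization.

**Theorem 4.** *Take a sequence as in Thm. 1 that satisfies (a) and has bounded effective depth. For fixed $\ell$, $\tau>0$, $T$ and $\varepsilon>0$,*

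$$\lim_{t\downarrow0}\ \limsup\ \mathbb P\Big(\max_{k<T}\big\|F^{k+1}-F^k+\tau\Theta\nabla\ell(F^k)\big\|>\varepsilon\Big)=0,$$

*where the inner limit is along the sequence.*

The noise is removed after the limit over architectures, and we make no claim for $t=0$. The next lemma shows that the concentration of $K/D$ does need a condition on the depth.

**Lemma 2.** *There are ReLU architectures and inputs $x,x'$ with $D\to\infty$ and $\kappa\le CD^{-4}$, for which $K(x,x)/D$ and $K(x',x')/D$ tend to $1$ in probability, while $K(x,x')/D$ converges in law to a nonconstant limit.*

## 6 Conclusions

In the rectifier architectures considered here, single outputs determine whether a network is asymptotically a Gaussian process. At bounded effective depth, the same test guarantees a deterministic tangent kernel and kernel dynamics for finitely many slightly noisy gradient steps. This justifies comparing such architectures by their norm fluctuations on one input. Two questions remain open. The first is the gap between the sufficient condition $D^8\kappa\to0$ and the counterexample at $\kappa\asymp D^{-4}$. The second is training without noise.

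## 7 Proofs

To treat the gradients later, we give each hidden neuron a *seed* $\omega_v=(w_v,\xi_v,\xi_v')$ of three independent standard Gaussian vectors. In Prop. 2 and Sec. 7.1 the network may be run with any fixed linear combination of $w,\xi,\xi'$ whose coefficients have unit Euclidean norm. This does not change its law. The density $\rho$ may depend on all the seeds.

Define

$$P_{vu}=c_{vu}^2+\mathbb 1\{u=v^-\},\qquad p_o=1,\qquad p_u=\sum_vp_vP_{vu}.$$

**Proposition 1.** *(i) If $(h,h')$ has the same law as $(-h,-h')$, every rectifier satisfies $\mathbb E\|\phi(h)-\phi(h')\|^2\le\mathbb E(h-h')^2$.*

*(ii) For any vectors $z_u$ indexed by the input nodes and hidden neurons, the sums*

$$S_k(z)=\sum_{u\text{ input}}p_u\|z_u\|^2+\sum_{v=1}^kp_v\Big(\|z_v\|^2-\sum_uP_{vu}\|z_u\|^2\Big)$$

*are nonnegative, and $S_N(z)=\sum_uc_{ou}^2\|z_u\|^2$.*

*Proof.* Consider $\|\phi(h)-\phi(h')\|^2+\|\phi(-h)-\phi(-h')\|^2$. It equals $2(h-h')^2$ if $hh'\ge0$. Otherwise it equals $2(h^2+h'^2)+4|hh'|\langle e^+,e^-\rangle$, which is at most $2(h-h')^2$. This proves (i). For (ii), the coefficient of $\|z_u\|^2$ in $S_k$, for $u$ an input or $u\le k$, is $\sum_{v>k}p_vP_{vu}$. ∎

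Given the earlier seeds, $h_v$ has the law of $\sqrt{q_v}\,g$. Hence $Z_k=S_k(y)$ is a martingale, with $Z_N=Z$ and $Z_0=1$. Its increments and their conditional variances $\sigma_v^2$ are

$$\begin{aligned}&p_vq_v(\|\phi_v(g)\|^2-1),&&\sigma_v^2=p_v^2q_v^2\operatorname{var}\|\phi_v(g)\|^2&&\text{(rectifier)},\\&p_v\big(2s_v\sqrt{q_v}\,g+q_v(g^2-1)\big),&&\sigma_v^2=p_v^2(4s_v^2q_v+2q_v^2)&&\text{(linear)}.\end{aligned} \tag{8}$$

Since $\mathbb E\|\phi(g)\|^4=\frac32(\|e^+\|^4+\|e^-\|^4)\in[3,6]$, we have $p_vq_v\le\sigma_v/\sqrt2$ in both cases. Put $V_k=\sum_{v\le k}\sigma_v^2$ and $V=V_N$. Then $\mathbb EV=\kappa/3$.

**Proposition 2.** *For $0<\lambda\le1$, $\mathbb P(V>\lambda)\le C\eta/\lambda$.*

*Proof.* The function $\Psi(z)=\sqrt{1+z^2}-1$ is convex and at most $|z|$. For $|z|\le1$,

$$\Psi(z+d)-\Psi(z)-\Psi'(z)d\ge c\min(d^2,1).$$

By (8), the increment $d_v=Z_v-Z_{v-1}$ has conditional fourth moment at most $C\sigma_v^4$. The Paley–Zygmund inequality then bounds the conditional mean of $\min(d_v^2,1)$ below by $c\min(\sigma_v^2,1)$. Summing over $v$,

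$$\eta\ge\mathbb E\Psi(Z-1)\ge c\,\mathbb E\big[\min(V,1);\ \max_k|Z_k-1|\le1\big].$$

Doob's inequality gives $\mathbb P(\max_k|Z_k-1|>1)\le\eta$, and the claim follows. ∎

### 7.1 Proof of Lemma 1

**The coupling.** Let $\rho_v=\mathbb E[\rho\mid\omega_1,\dots,\omega_v]\ge\frac12$ and $r_v=\rho_v/\rho_{v-1}$. Let $\chi_v^2$ be the conditional variance of $r_v$ given the earlier seeds. By orthogonality of martingale increments,

$$\sum_v\mathbb E\rho_{v-1}^2\chi_v^2=\operatorname{var}\rho\le1. \tag{9}$$

Generate the pairs $(\omega_v,\omega_v^*)$ in order, and write $\mathbb E_v$ for expectation given all earlier pairs. Put $r=r_v(\omega^*_1,\dots,\omega^*_{v-1},\cdot)$. Draw $\omega_v$ from the Gaussian law, and set $\omega_v^*=\omega_v$ with probability $\min(1,r(\omega_v))$. Otherwise *redraw* $\omega^*_v$ with density proportional to $(r-1)_+$ with respect to the Gaussian law.

Given the past, $\omega_v$ is standard Gaussian and $\omega_v^*$ has density $r$. So $\omega^*$ has density $\rho$, and for a function $G$ of the first $v-1$ seeds,

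$$\mathbb EG^*=\mathbb E\rho_{v-1}G. \tag{10}$$

The coupling depends only on $\rho$. Starred activations have all moments because $\rho\in L^2$.

**One neuron.** Let $z_u=y_u^*-y_u$. Without a redraw, both networks use the seed $\omega_v$. By Prop. 1(i), this case contributes at most $\|a_v^*-a_v\|^2$ to $\mathbb E_v\|z_v\|^2$ for a rectifier.

On the redraw event, $\omega_v$ and $\omega_v^*$ have sub-densities $(1-r)_+$ and $(r-1)_+$, each of $L^2$ norm at most $\chi^*_v$. Use $\|z_v\|^2\le2\|y_v\|^2+2\|y^*_v\|^2$ and Cauchy–Schwarz. This case contributes at most $2\sqrt6\,\chi_v^*(q_v+q_v^*)$.

For a linear neuron, the same two bounds apply to $(h_v^*-h_v)^2$. There is also the cross term $2(s_v^*-s_v)(h_v^*-h_v)$, for which $\mathbb E_vh_v=0$ and $|\mathbb E_vh_v^*|\le\chi_v^*\sqrt{q_v^*}$. Setting $s_v=0$ for rectifiers and using (8), we get in all cases

$$\mathbb E_v\big[S_v(z)-S_{v-1}(z)\big]\le\chi_v^*\Big(4\sigma_v+5\sigma_v^*+2p_v|s_v|\sqrt{q_v^*}\Big). \tag{11}$$

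**Summation.** Fix $\lambda\in(0,\infty]$, and put $I_v=\mathbb 1\{V_v\le\lambda\}$ and $\mu=\mathbb E\min(V,\lambda)$. Then $I_v$ depends only on earlier seeds, is nonincreasing in $v$, and satisfies $\sum_v\mathbb EI_v\sigma_v^2\le\mu$. Since $S_v(z)\ge0$ and $S_0(z)=0$,

$$I_NI_N^*\|Y^*-Y\|^2\le\sum_vI_vI_v^*\big(S_v(z)-S_{v-1}(z)\big).$$

We bound the three terms of (11) by Cauchy–Schwarz, (9), (10) and $\rho_{v-1}\ge\frac12$. The first two satisfy

$$\sum_v\mathbb EI_v\sigma_v\chi_v^*\le\sqrt\mu\Big(\sum_v\mathbb E\rho_{v-1}\chi_v^2\Big)^{1/2}\le\sqrt{2\mu},\qquad \sum_v\mathbb EI_v^*\sigma_v^*\chi_v^*=\sum_v\mathbb EI_v\sigma_v\rho_{v-1}\chi_v\le\sqrt\mu .$$

For the third, put $b_v=I_v^*q_v^*/\rho_{v-1}^*$. Since $\sum_v\mathbb E\rho^*_{v-1}(\chi_v^*)^2\le1$,

$$\sum_v\mathbb EI_vI_v^*\chi_v^*p_v|s_v|\sqrt{q_v^*}\le\Big(\sum_vp_v^2\,\mathbb EI_vb_vs_v^2\Big)^{1/2}. \tag{12}$$

**The residual streams.** The sum in (12) mixes the two networks. Fix a linear neuron $k$. Let $\Gamma(k)$ consist of $k$ and the linear neurons reached from it by following identity connections backwards. Let $s_0$ be the deterministic value at the start of this chain, either $0$ or an input coordinate. With sums over $\Gamma(k)$, define

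$$X=\sum I_vh_v,\qquad A=\sum I_vq_v,\qquad B=\sum b_v .$$

The terms of $X$ are martingale differences. By (10), $\mathbb EB=\mathbb EA=\mathbb EX^2$. For $u\le v$, (10) also gives

$$\mathbb Eb_ub_v=\mathbb E[I_uq_uI_vq_v/\rho_{u-1}],$$

so $\mathbb EB^2\le2\mathbb EA^2$.

Next, $\mathbb E_vX^2\ge\mathbb E_v\sum_{u\in\Gamma(k),\,u\ge v}I_uq_u$. Multiplying by $I_vq_v$ and summing gives $\mathbb EAX^2\ge\frac12\mathbb EA^2$. Hence $\mathbb EA^2\le4\mathbb EX^4$ and $\mathbb EB^2\le8\mathbb EX^4$.

On $\{I_v=1\}$ we have $s_v=s_0+\mathbb E_vX$, so $I_vs_v^2\le2s_0^2+2\mathbb E_vX^2$. Therefore

$$\sum_{v\in\Gamma(k)}\mathbb EI_vb_vs_v^2\le2s_0^2\,\mathbb EB+2\,\mathbb EBX^2\le2s_0^2\,\mathbb EX^2+6\,\mathbb EX^4 .$$

The polynomial $(s_0+X)^4-s_0^4-4s_0^3X$ is at least $2s_0^2X^2$ and at least $X^4/3$. Expanding the fourth power one increment at a time shows that its mean is $\sum_{\Gamma(k)}\mathbb EI_v(6s_v^2q_v+3q_v^2)$. Thus

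$$\sum_{v\in\Gamma(k)}\mathbb EI_vb_vs_v^2\le19\sum_{v\in\Gamma(k)}\mathbb EI_v(6s_v^2q_v+3q_v^2). \tag{13}$$

Multiply (13) by $p_k^2-\sum_{j:\,j^-=k}p_j^2$. This is nonnegative because $p_k\ge\sum_{j:\,j^-=k}p_j$. Sum over all linear $k$. The multipliers of the chains containing $v$ telescope to $p_v^2$. By (8), the sum under the root in (12) is then at most $C\mu$. We have proved

$$\mathbb E\big[\|Y^*-Y\|^2;\ V\le\lambda,\ V^*\le\lambda\big]\le C\sqrt{\mathbb E\min(V,\lambda)}. \tag{14}$$

**Conclusion.** Taking $\lambda=\infty$ gives the first claim. Now let $\rho\le\frac32$ and $\lambda\le1$. The excluded event has probability at most $C\eta/\lambda$ by Prop. 2. On it we use

$$\|Y^*-Y\|^2\le4+2|Z-1|+2|Z^*-1| .$$

This gives $\mathbb E\|Y^*-Y\|^2\le C(\sqrt\lambda+\eta/\lambda)$. Take $\lambda=\min(1,\eta^{2/3})$, or let $\lambda\to0$ if $\eta=0$, and recall that $\eta\le2$. ∎

### 7.2 Proof of Theorem 1

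Call a vector function $U$ of the seeds *$\varepsilon$-stable* if $\|U^*-U\|_2\le\varepsilon$ under the above coupling, for every density $\frac12\le\rho\le\frac32$. If $U,U'$ are $\varepsilon$-stable, then

$$\mathbb E\big|\langle U,U'\rangle-\mathbb E\langle U,U'\rangle\big|\le C\varepsilon\big(\|U\|_2+\|U'\|_2\big). \tag{15}$$

To see this, let $G=\langle U,U'\rangle$, $\Phi=\operatorname{sgn}(G-\mathbb EG)$ and $\rho=1+(\Phi-\mathbb E\Phi)/4$. Then $\mathbb E(G^*-G)=\frac14\mathbb E|G-\mathbb EG|$. On the other hand,

$$G^*-G=\langle U^*-U,U'\rangle+\langle U^*,U'^*-U'\rangle,\qquad\|U^*\|_2^2\le\tfrac32\|U\|_2^2 .$$

Lem. 1 and (15) give (2).

Assume (a). Then $\mathbb Ee^{-\theta^2Z(x_i)/2}\to e^{-\theta^2/2}$ for all real $\theta$, so $Z(x_i)\to1$ in probability. Hence $\eta(x_i)=2\mathbb E(1-Z(x_i))_+\to0$, and (2) gives (b). The identity $\mathbb Ee^{i\langle\theta,F\rangle}=\mathbb Ee^{-\theta^\top Q\theta/2}$ shows that (b) implies (c). Finally, (c) contains (a). ∎

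### 7.3 Proof of Theorem 2

Let $G=Q(x_i,x_j)$ have standard deviation $s>0$. Put $\Phi_\pm=(G-\mathbb EG)_\pm/s$ and $\rho_\pm=1+(\Phi_\pm-\mathbb E\Phi_\pm)/2$. Both densities satisfy the hypotheses of Lem. 1. Expanding the inner product $G^*$ gives

$$\frac{\mathbb E(G-\mathbb EG)_\pm^2}{2s}=|\mathbb E(G^*-G)|\le C(\kappa^{1/4}+\kappa^{1/2}).$$

Adding the two inequalities bounds $s$. The second claim follows from Taylor's bound $|\mathbb Ee^{-X/2}-e^{-\mathbb EX/2}|\le\frac18\operatorname{var}X$, applied to $X=\theta^\top Q\theta\ge0$.

For optimality, take $x=(1,0)$ and $x'=(0,1)$. One linear neuron multiplies the first coordinate by its weight $g$. A group of $n$ ReLUs reads the first coordinate with scale $1$. A second group of $n$ ReLUs reads the second coordinate with scale $1$ and the linear neuron with scale $\varepsilon$. The output reads both groups with scale $n^{-1/2}$. As $n\to\infty$, the law of large numbers gives, in $L^2$,

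$$Z(x)\to1+\varepsilon^2g^2,\qquad Z(x')\to1,\qquad Q(x,x')\to\varepsilon|g|/\pi .$$

For small $\varepsilon$ and large $n$, we thus have $\kappa\asymp\varepsilon^4$ and $\operatorname{var}Q\asymp\varepsilon^2$, also after normalization. ∎

### 7.4 Proof of Eqs. 3–6

In the first three cases, $Z$ is a product of independent factors of mean one. So $\log(1+\kappa/3)$ is at most the sum of their variances. We use $\operatorname{var}\|\phi(g)\|^2\le5$ throughout.

A vanilla layer contributes at most $5/n_l$, and a linear embedding of size $n$ contributes $2/n$.

The factor of a residual block is $\|e_1+\sqrt{\beta R/n}\,G\|^2/(1+\beta)$. Here $e_1$ is a unit vector, $G\sim\mathcal N(0,I_n)$, and $R$ is an independent average of $k$ variables $\|\phi(g_i)\|^2$. Its variance is at most

$$\frac{4\beta/n+\beta^2\big[(1+5/k)(1+2/n)-1\big]}{(1+\beta)^2}\le\frac{6\bar\beta}n+\frac{15\bar\beta^2}k .$$

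The factor of a dense layer is $(N_{l-1}+\sum_{i\le n_l}\|\phi(g_i)\|^2)/N_l$. Its variance is at most $5n_l/N_l^2\le5(1/N_{l-1}-1/N_l)$, which telescopes.

Under the scaling of Def. 1, the means of these two factors become $1+\bar\beta(\alpha^2-1)$ and $1+(\alpha-1)n_l/N_l$. This gives the effective depths stated in Sec. 5.

In the sparse network, $Z$ is the average over paths of $\prod_v\phi(g_v)^2$, with independent $g_v$. Hence $\mathbb EZ^2=\mathbb E6^M$, where $M$ counts the neurons shared by two independent uniform paths. A path is a word of length $L+r-1$. A maximal interval of agreement of length $r+j-1$ accounts for $j$ shared neurons. Summing over families of disjoint intervals of agreement gives

$$\mathbb E6^M\le\Big(1+\sum_{j\ge1}6^j7^{-(r+j-1)}\Big)^L=(1+42/n)^L. \qquad∎$$

### 7.5 Proof of Theorem 3

Let $w(t)=w\cos t+\xi\sin t$, including the readout. A dot denotes the derivative in $t$, at $0$ unless stated otherwise. The network is piecewise polynomial, so almost surely

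$$\dot h_v=\langle\xi_v,a_v\rangle+\langle w_v,\dot a_v\rangle,$$

and $\dot y_v=\dot h_ve_v^{\operatorname{sgn}h_v}$ for a rectifier.

Consider paths that start at an input node and follow weighted or identity edges. The *length* of a path is its number of weighted edges. Its *mass* is the squared input coordinate times the product of their squared scales. Let $\pi_{v,j}$ be the total mass of the paths of length $j$ that end with a weighted edge into $v$.

The recursion for second moments gives $\mathbb Ef_\alpha^2=\sum_j\pi_{o,j}\alpha^j$. By Jensen's inequality, $1\le\sum_jj\pi_{o,j}\le D$.

**Proposition 3.** *For every neuron $v$ and $t>0$, we have $\mathbb E\dot h_v^2=\sum_jj\pi_{v,j}$ and*

$$B_v:=\mathbb E\big[\dot h_v^2;\ |h_v|\le t|\dot h_v|\big]\le2t\Big(\sum_jj\pi_{v,j}\Big)^{1/2}\Big(3\sum_jj^2\pi_{v,j}\Big)^{1/2}.$$

*Proof.* Define a frozen network in which each rectifier outputs $\tilde y_v=\tilde h_ve_v^{\epsilon_v}$, for independent uniform signs $\epsilon_v$. Put $\nu_v=\epsilon_v\operatorname{sgn}\tilde h_v$ for rectifiers, evaluated at $t=0$, and $\nu_v=1$ for other nodes. Multiply the entries of $w$ and $\xi$ on each edge $u\to v$ by $\nu_u\nu_v$.

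Given the earlier neurons, $\nu_v$ is independent of $(w_v,\xi_v)$. So the new variables are again independent standard Gaussians. By induction, the true network with these variables has

$$(h_v,\dot h_v,y_v,\dot y_v)=\nu_v(\tilde h_v,\dot{\tilde h}_v,\tilde y_v,\dot{\tilde y}_v).$$

The case $\tilde h_v=0$ is harmless. Almost surely it occurs only if $\tilde h_v$ vanishes identically as a polynomial in the weights, and then its derivative vanishes too. It therefore suffices to treat the frozen network.

Given the signs $\epsilon$, the function $h=\tilde h_v$ is multilinear in the weights. Averaged over the signs and weights, its part of degree $j$ has second moment $\pi_{v,j}$. So $h(w(\theta))$ is a stationary random trigonometric polynomial with covariance $\sum_j\pi_{v,j}\cos^j\theta$. Consequently

$$\mathbb E\dot h^2=\sum_jj\pi_{v,j},\qquad\mathbb E\ddot h^2=\sum_j(3j^2-2j)\pi_{v,j}.$$

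Let $G(\theta)$ be $\dot h$ times the projection of $h$ onto $[-t|\dot h|,t|\dot h|]$, all evaluated at $\theta$. It is periodic and Lipschitz. Almost everywhere on $\{|h|\le t|\dot h|\}$ we have $\dot G=\dot h^2+h\ddot h$, and almost everywhere else $|\dot G|\le2t|\dot h\ddot h|$. Since $\int_0^{2\pi}\dot G=0$,

$$\int_0^{2\pi}\dot h^2\,\mathbb 1\{|h|\le t|\dot h|\}\,d\theta\le2t\int_0^{2\pi}|\dot h\ddot h|\,d\theta .$$

Take expectations, and use stationarity and Cauchy–Schwarz. ∎

In particular, $\mathbb EK(x,x)=\mathbb E\dot f^2=1+\|\dot Y\|_2^2\le D$.

**Proposition 4.** *For $0<t\le1$, both $\|Y(t)-Y-t\dot Y\|_2^2$ and $\|f(t)-f-t\dot f\|_2^2$ are at most $Ct^3D^{7/2}$.*

*Proof.* Let $z_v=y_v(t)-y_v-t\dot y_v$, and define the remainders $A_v$ of $a_v$ and $H_v$ of $h_v$ in the same way. Then

$$H_v=\langle w_v(t),A_v\rangle+\langle w_v(t)-w_v-t\xi_v,a_v\rangle+t\langle w_v(t)-w_v,\dot a_v\rangle .$$

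Since $\|\dot h_v\|_2^2=\|a_v\|_2^2+\|\dot a_v\|_2^2$, it follows that

$$\|H_v\|_2\le\|A_v\|_2+2t^2\|\dot h_v\|_2. \tag{16}$$

For a linear neuron, $z_v=z_{v^-}+H_v$, where $z_{v^-}=0$ if there is no identity connection. The two terms are orthogonal. For a rectifier,

$$z_v=\big[\phi_v(h_v(t))-\phi_v(h_v+t\dot h_v)\big]+(h_v+t\dot h_v)\big(e_v^{\operatorname{sgn}(h_v+t\dot h_v)}-e_v^{\operatorname{sgn}h_v}\big).$$

The first term has $L^2$ norm at most $\|H_v\|_2$, by Prop. 1(i). The second vanishes unless the signs differ, in which case $|h_v|$ and $|h_v+t\dot h_v|$ are at most $t|\dot h_v|$. Its $L^2$ norm is therefore at most $2t\sqrt{B_v}$.

Put $\alpha=e^{1/(2D)}$, so that $(a+b)^2\le\alpha a^2+3Db^2$. In both cases,

$$\|z_v\|_2^2\le\|z_{v^-}\|_2^2+\alpha\sum_uc_{vu}^2\|z_u\|_2^2+CD\big(t^4\mathbb E\dot h_v^2+t^2B_v\big). \tag{17}$$

Let $p_v^\alpha$ be the coefficients $p_v$ for the squared scales $\alpha c_{vu}^2$. Cutting each path to the output at each of its weighted edges gives, for $r=1,2$,

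$$\sum_vp_v^\alpha\sum_jj^r\pi_{v,j}\le\sum_kk^{r+1}\alpha^k\pi_{o,k}\le CD^{r+1}\sum_ke^{k/D}\pi_{o,k}\le CD^{r+1}.$$

Apply Prop. 1(ii) with these scales. By (17), Prop. 3 and Cauchy–Schwarz,

$$\|A_o\|_2^2\le CD\big(t^4D^2+t^3D^{5/2}\big)\le Ct^3D^{7/2}.$$

The bound for $f$ is (16) at $v=o$. ∎

We now prove the theorem. We may assume $0<\delta\le1$: the bound $2D$ is trivial, and $\delta=0$ follows by a limit. By Lem. 1, both $Y$ and $Y(t)$ are $C\delta$-stable. Tilting by a density $\rho\le\frac32$ increases second moments by at most a factor $\frac32$. So Prop. 4 shows that $\dot Y$ is $C(\delta/t+t^{1/2}D^{7/4})$-stable. Taking $t=\delta^{2/3}D^{-7/6}$,

$$\dot Y\ \text{ is }\ C\delta^{1/3}D^{7/6}\text{-stable}. \tag{18}$$

Let $J,J'$ be the Jacobians of $Y(x),Y(x')$ with respect to the hidden weights. Then $\dot Y(x)=J\xi$ and

$$K(x,x')=Q(x,x')+w_o^\top JJ'^\top w_o .$$

Put $\Delta=D^{5/3}\delta^{1/3}$. By (15) and (18), each of

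$$Q(x,x'),\qquad\langle J\xi,J'\xi\rangle,\qquad\langle J\xi,J\xi'\rangle,\qquad\langle J'\xi,J'\xi'\rangle$$

is within $C\Delta$ of its mean in $L^1$. Averaging the second over $\xi$ gives the same bound for $\operatorname{tr}JJ'^\top$.

Given $J$, the third variable is centered, with second moment $\|J^\top J\|_F^2$ and fourth moment at most $9\|J^\top J\|_F^4$. Hölder's inequality gives

$$\mathbb E\|J^\top J\|_F\le3\,\mathbb E|\langle J\xi,J\xi'\rangle|\le C\Delta,$$

and likewise for $J'$.

Given the hidden weights, $w_o^\top JJ'^\top w_o$ has mean $\operatorname{tr}JJ'^\top$ and variance at most

$$2\|JJ'^\top\|_F^2\le2\|J^\top J\|_F\|J'^\top J'\|_F .$$

It is therefore within $C\Delta$ of this trace in $L^1$, which completes the proof. ∎

### 7.6 Proof of Theorem 4

By Sec. 7.2, $\eta(x_i)\to0$, so we may take $\delta\to0$. Let $D$ bound the effective depths. Write $u^k=\tau\nabla_w\ell(F(w^k))$, and first replace it in (7) by $\bar u^k=u^k\mathbb 1\{\|u^k\|\le R\}$. Let $\mathbb P$ be the law of this truncated chain up to time $T$, and $\mathbb P_0$ the law of the chain without drift.

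The relative entropy of $\mathbb P$ with respect to $\mathbb P_0$ is at most $TR^2/(2\sin^2t)$. The entropy inequality gives, for every event $E$,

$$\mathbb P(E)\le\frac{TR^2/(2\sin^2t)+\log2}{\log(1/\mathbb P_0(E))}. \tag{19}$$

Put $\zeta^k=(w^{k+1}-w^k\cos t)/\sin t$. Under $\mathbb P_0$, the pair $(w^k,\zeta^k)$ has the law of $(w,\xi)$. By Thm. 3 and (19), the matrices $K(w^k)-\Theta$ tend to zero in $\mathbb P$-probability, for each fixed $t$.

For each input, consider the remainder

$$H^k=f(w^{k+1})-f(w^k)-t\langle\nabla f(w^k),\zeta^k\rangle .$$

Under $\mathbb P_0$, given the hidden coordinates of $(w^k,\zeta^k)$, it is a centered Gaussian with variance

$$S=\|Y(t)\cos t-Y-t\dot Y\|^2+\|Y(t)\sin t-tY\|^2 .$$

Prop. 4 gives $\mathbb E_0S\le Ct^3D^{7/2}$. Lem. 1, (18) and (15) give $\mathbb E_0|S-\mathbb E_0S|\to0$. Hence, for every $\varepsilon'>0$,

$$\limsup\,\mathbb P_0(|H^k|>\varepsilon')\le2\exp\big(-c\,\varepsilon'^2t^{-3}D^{-7/2}\big).$$

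The exponent has order $t^{-3}$, while the numerator in (19) has order $t^{-2}$. So $\limsup\mathbb P(|H^k|>\varepsilon')=O(t)$ as $t\to0$.

Under $\mathbb P$, we have $\zeta^k=\xi^k-\bar u^k/\sin t$. The term $t\langle\nabla f(w^k),\xi^k\rangle$ is conditionally a centered Gaussian with variance $t^2\|\nabla f(w^k)\|^2$. The drift satisfies $|\langle\nabla f,\bar u^k\rangle|\le R\|\nabla f\|$, and $t/\sin t\to1$. Thus, in probability in the iterated limit,

$$F^{k+1}-F^k+\mathbb 1\{\|u^k\|\le R\}\,\tau K(w^k)\nabla\ell(F^k)\to0. \tag{20}$$

It remains to remove the truncation. We have $\|\Theta\|_{op}\le mD$, and $\nabla\ell$ grows at most linearly. Also $\|u^k\|^2=\tau^2\nabla\ell(F^k)^\top K(w^k)\nabla\ell(F^k)$. By (20) and induction, with probability tending to one,

$$\|F^k\|+\|u^k\|\le C'(1+\|F^0\|)\qquad\text{for all }k<T,$$

where $C'$ does not depend on $R$ or $t$. Since $\mathbb E\|F^0\|^2=m$, we may replace $K(w^k)$ by $\Theta$ in (20). For the same reason, the limiting probability that the truncation is ever used tends to zero as $R\to\infty$. When it is not used, the chain equals (7). ∎

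### 7.7 Proof of Lemma 2

Take $x=(1,0)$ and $x'=(1,1)$. One linear neuron multiplies the second coordinate by its weight $g$. A vanilla ReLU network with $L$ hidden layers of width $n$ reads the first coordinate with scale $1$, and this neuron with scale $1/L$. All later scales are $n^{-1/2}$.

Normalizing $x'$ changes it by a factor tending to one, and $L+1\le D\le L+2$. Before normalization, $Z(x')$ is $1+g^2/L^2$ times an independent copy of $Z(x)$. By (3), $\kappa\le CL^{-4}$ once $n\ge L^5$.

Given $g$, this is a vanilla network evaluated at $(1,0)$ and $(1,g/L)$. The derivative of $f$ in $g$ vanishes at $x$, and has second moment $L^{-2}$ at $x'$. We use the infinite width formula at fixed depth (Arora et al., 2019). As $n\to\infty$, the diagonal entries of the vanilla tangent kernel tend in probability to $L+1$ times the squared input norms, and

$$K(x,x')\to\sqrt{1+g^2/L^2}\,\sum_{l=0}^L\cos\theta_l\prod_{j=l}^{L-1}\Big(1-\frac{\theta_j}\pi\Big),$$

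where $\theta_0=\arctan(|g|/L)$ and $\pi\cos\theta_{l+1}=\sin\theta_l+(\pi-\theta_l)\cos\theta_l$.

The angles decrease, and Taylor expansion gives $1/\theta_{l+1}=1/\theta_l+1/(3\pi)+O(\theta_l)$. With $b=|g|/(3\pi)$, it follows that $L\theta_{\lfloor sL\rfloor}/\pi\to3b/(1+sb)$, uniformly in $s\in[0,1]$.

Let $n=n(L)$ grow fast enough. Then both diagonal entries of $K/D$ tend to $1$ in probability, while

$$\frac{K(x,x')}D\ \longrightarrow\ \int_0^1\Big(\frac{1+sb}{1+b}\Big)^3ds\qquad\text{in law}.$$

The integral is strictly decreasing in $b$, so the limit is not constant. ∎
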